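\documentclass[compsoc,conference,a4paper,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\varepsilon}
\newcommand{\caF}{\mathcal{F}}
\newcommand{\caS}{\mathcal{S}}
\newcommand{\caU}{\mathcal{U}}
\newcommand{\caG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dBR}{\delta_{\mathrm{BR}}}
\newcommand{\done}{\delta_{\mathrm{one}}}
\newcommand{\dall}{\delta_{\mathrm{all}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\begin{document}

\title{Parallel Composition for Statistical Privacy\\ at the Price of a Single Query}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential Privacy protects a database entry against an adversary who knows all other entries. In Statistical Privacy (SP) the adversary knows only their distribution. For this setting Breutigam and Reischuk answer $m$ queries on the blocks of a secret random partition, and bound the privacy curve by an average of the curves of the blocks. Their bound uses only the entropy of the block that contains the critical entry.

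This paper shows that the entry is protected by the entropy of all blocks together. This holds for adaptive queries and for independent entries with arbitrary, different distributions, even if most blocks offer no privacy on their own. The new bound applies to arbitrary queries with a bounded number of answers on blocks of equal size, and to counts and histograms with a bounded number of bins on blocks of any sizes.

For counts and histograms it is optimal up to constants for every such distribution: any number of adaptive exact answers is as private as the worst single query on the whole database. This removes a factor $\sqrt m$ from the parameter $\ee$.
\end{abstract}

\begin{IEEEkeywords}
privacy, composition, random partition, background knowledge
\end{IEEEkeywords}

\section{Introduction}

An exact answer can preserve privacy if the adversary is uncertain about enough entries of the database. \emph{Statistical privacy} (SP) \cite{BR25} measures this effect. Its main difficulty is composition, since each answer uses up some of the uncertainty.

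Breutigam and Reischuk \cite{BR26} split the $n$ entries at random into blocks of sizes $n_1,\dots,n_m$ and answer the $k$-th query on the $k$-th block. For independent entries and adaptive queries they prove $(\ee,\dBR(\ee))$-SP for an entry $j$, with
\begin{equation}\label{eq:BR}
\dBR(\ee)=\sum_{k=1}^m \frac{n_k}{n}\;
\E\big[\hat\Delta_k(\ee)\mid j\text{ is in block }k\big].
\end{equation}
Here $\hat\Delta_k$ is the privacy curve of the $k$-th query given the partition and the earlier answers. This bound remains true if the partition is disclosed afterwards. For a count whose variance on the whole database is $V$, it therefore makes use of a variance of only about $V/m$.

Recovering the rest is delicate when the entries have different distributions. Which entries are uncertain then depends on the query. The answers also carry information about the partition, and an adaptive adversary can use it to select the next query. We show that this gains the adversary at most constant factors.

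The results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} gives a composition bound of the form
\[
\delta=\frac{C\,\eta}{\sqrt{1+V}}\;e^{-cV\min\{1,\ee/\eta\}^2}.
\]
For arbitrary queries with at most $d$ answers on equal blocks, $\eta$ is the largest value $\hat\Delta_k(0)$ that a query can have on the block of $j$, and $V$ bounds from below the variance of a query summed over all other blocks. The constants depend only on $d$.
\item For histograms with at most $d$ bins, which include property queries, Theorem~\ref{thm:single} shows
\[
\done(\ee)\le\dall(\ee)\le C\,\done(\ee/C)\qquad(0\le\ee\le1).
\]
Here $\done$ is the worst privacy curve of one query on the whole database, and $\dall$ is the worst curve of an adaptive composition with any number of blocks of any sizes. This holds for every product distribution and every class of such queries.
\item For property queries, (\ref{eq:BR}) overestimates $\ee$ by a factor of order $\sqrt m$. It can be close to $1$ for every $\ee$ while the new bound is exponentially small in $V$.
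\end{itemize}
The bound (\ref{eq:BR}) needs no parameter $d$, so it also covers queries that our theorems do not. Our constants are large, and the improvement is one in the order of magnitude.

Section~\ref{sec:def} fixes the notation and Section~\ref{sec:part} translates random partitions into an experiment with a deck of cards. Section~\ref{sec:know} bounds what an adversary learns about the order of the deck. The composition theorems are proved in Section~\ref{sec:comp} and compared with (\ref{eq:BR}) in Section~\ref{sec:app}.

\subsection{Related Results}

Privacy from the randomness of the data goes back to Bhaskar et al.\ \cite{BBG11}, whose composition result needs fresh data between queries. It was developed further in \cite{BGKS13,DMKB19}. Grining and Klonowski \cite{GK17} treat a single sum of entries with different distributions.

The closest results beyond \cite{BR26} concern amplification by shuffling, namely the blanket of Balle et al.\ \cite{BBGN19} and the clones of Feldman, McMillan and Talwar \cite{FMT21,FMT23}. The clone argument allows adaptive queries. It requires that other entries imitate the critical one with a probability that is fixed in advance for all queries. This already yields a bound independent of $m$ for property queries on iid entries, and more generally when one fixed set of entries is uncertain for every query. Our theorems need no such set. For histograms they assume only the condition that a single query needs anyway.

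Takagi and Liew \cite{TL26} and Shvets \cite{S26} obtain asymptotics for shuffling one fixed randomizer. Han and Niles-Weed \cite{HN24} use permanents to study shuffled samples from fixed, different distributions. In these works the query does not change with the position. The accounting of Feldman and Shenfeld for random allocation \cite{FS25,FS26} is adaptive, but it starts from a worst-case privacy guarantee for each step, which exact counts do not have.

Our proof uses the advanced joint convexity of \cite{BBG18}, stable polynomials \cite{COSW04,B07}, and Fredholm's estimate of a determinant series by Hadamard's inequality \cite{F03}. Section~\ref{sec:know} analyzes a variant of card guessing with partial feedback \cite{DG81,DGHS20}. The determinants in Lemma~\ref{lem:det} play a role similar to the Jacobian in Ramer's change of variables formula \cite{R74}.

\section{Databases, Queries and Privacy}\label{sec:def}

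A database consists of independent random entries $I_1,\dots,I_n$ with values in a space $W$. Their distributions are public and arbitrary. In particular, the adversary may know some entries, or some attributes of an entry, exactly. Throughout, $j$ is a fixed \emph{critical entry}, and $x_+=\max\{x,0\}$.

\begin{definition}[Privacy Curve]
For distributions $P,Q$ on the same space and $\ee\ge0$ let
\[
\Delta_{P,Q}(\ee)=\sup_{\caS}\big(P(\caS)-e^\ee Q(\caS)\big).
\]
\end{definition}

The curve is nonincreasing in $\ee$ and jointly convex in $(P,Q)$. It does not increase under postprocessing, and $\Delta_{P,Q}(0)$ is the total variation distance. We also write random variables in place of their distributions.

\begin{definition}[Statistical Privacy \cite{BR25}]
Let $M_v$ be the output distribution of a mechanism when $I_j$ is set to $v$. The mechanism achieves $(\ee,\delta)$-SP for $j$ if $\Delta_{M_v,M_w}(\ee)\le\delta$ for all $v,w\in W$.
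\end{definition}

An integer $d\ge2$ is fixed from now on. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from one occurrence to the next.

\section{Partitions and Labelings}\label{sec:part}

The curator arranges the entries in a secret, uniformly random order and answers the $k$-th query on the next $n_k$ of them. For fixed sizes this is the random partition of \cite{BR26}. To treat both kinds of queries at once, fix a divisor $s$ of $n$ and cut the random order into $N=n/s$ consecutive $s$-tuples, called \emph{groups}. Every block consists of whole groups.

\begin{definition}[Labelings]
A \emph{labeling} is a possibly randomized map $f$ from $W^s$ to a set $A_f$ with $2\le|A_f|\le d$. Let $\caF$ be a nonempty class of labelings, finite or infinite. An \emph{$\caF$-query} applies some $f\in\caF$ independently to each group of its block and returns a possibly randomized function of the labels. In an \emph{adaptive composition} the queries, the block sizes and the number of queries may depend on earlier answers.
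\end{definition}

For $s=n/m$ a block is a single group, and any query with at most $d$ answers is a labeling. For $s=1$ one obtains property queries, histograms with at most $d$ bins and everything computed from them, with or without added noise.

Let $\Pi$ be the set of groups, with the order among the groups forgotten. Given $\Pi$, number the groups $0,\dots,N-1$ so that group $0$ contains $j$, and let $J=\{1,\dots,N-1\}$. For $i\in J$ let $p_{f,i}$ be the distribution of the label of group $i$ under $f$. Let $p_{f,v}$ be that of group $0$ when $I_j=v$.

\begin{definition}[Influence and Variance]
Define
\begin{align*}
\eta_\Pi&=\sup_{f\in\caF}\ \sup_{v,w\in W}\Delta_{p_{f,v},\,p_{f,w}}(0),\\
V_\Pi&=\inf_{f\in\caF}\ \min_{\emptyset\ne E\subsetneq A_f}\ \sum_{i\in J}p_{f,i}(E)\big(1-p_{f,i}(E)\big).
\end{align*}
\end{definition}

The last sum is the variance of the number of noncritical groups with a label in $E$. Nothing is required of any individual group.

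Given $\Pi$, the groups form a shuffled deck of $N$ cards. We strengthen the adversary by showing it the label of every card.

\begin{definition}[Deck Experiment]
A \emph{state} $u$ of card $0$ is any family of distributions $p_{f,u}$ on $A_f$, $f\in\caF$. A \emph{strategy} selects $f_t\in\caF$ as a function of the labels $a_1,\dots,a_{t-1}$ seen before round $t$. Write $p_{t,\cdot}$ for $p_{f_t,\cdot}$. Let $\pi(t)$ be the card drawn in round $t$ and $t_i=\pi^{-1}(i)$. The order $\pi$ and the transcript $a=(a_1,\dots,a_N)$ have the joint distribution
\begin{equation}\label{eq:law}
\PP_u(\pi,a)=\frac1{N!}\;p_{t_0,u}(a_{t_0})\prod_{i\in J}p_{t_i,i}(a_{t_i}).
\end{equation}
We denote its expectation by $\E_u$ and the marginal of $a$ by $P_u$. Let $\delta_\Pi(\ee)$ be the supremum of $\Delta_{P_v,P_w}(\ee)$ over all strategies and all states $v,w$.
\end{definition}

Every value $v\in W$ defines a state. In the expectations over $\Pi$ below, terms with $\eta_\Pi=0$ are read as $0$.

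\begin{lemma}\label{lem:reduce}
For every $\ee\ge0$, an adaptive composition of $\caF$-queries achieves $(\ee,\delta)$-SP for $j$ with
\[
\delta=\E_\Pi\Big[\eta_\Pi\;\delta_\Pi\big(\tfrac12\min\{1,\ee/\eta_\Pi\}\big)\Big].
\]
\end{lemma}

\begin{IEEEproof}
Fix $v,w\in W$. By joint convexity we may condition on $\Pi$, on the coins of the adversary, and on the coins used to compute answers from labels. The answers are then a function of the labels, and the choice of labelings is a strategy. If it stops early, we continue it arbitrarily. The groups are independent and each is labeled once, so the labels follow (\ref{eq:law}). It remains to bound $\Delta_{P_v,P_w}(\ee)$.

Let $\eta=\eta_\Pi$. If $\eta=0$ then $P_v=P_w$. Otherwise we argue as in \cite{BBG18}. The distributions $p_{f,v}$ and $p_{f,w}$ have a common part of mass $1-\eta$. Removing it gives states $v',w'$ with
\[
p_{f,v}-p_{f,w}=\eta\,(p_{f,v'}-p_{f,w'})\quad\text{for all }f.
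\]
Define $\ee'$ by $e^\ee=1+\eta(e^{\ee'}-1)$, and let $w''$ be the mixture $e^{-\ee'}w'+(1-e^{-\ee'})w$ of states. Since (\ref{eq:law}) is linear in the state,
\[
P_v-e^\ee P_w=\eta\,(P_{v'}-e^{\ee'}P_{w''}).
\]
Hence $\Delta_{P_v,P_w}(\ee)\le\eta\,\delta_\Pi(\ee')$. Finally, $\ee'\ge\ln(1+\ee/\eta)\ge\frac12\min\{1,\ee/\eta\}$.
\end{IEEEproof}

\section{Handling Knowledge about the Partition}\label{sec:know}

An observer who sees each card after guessing it can expect about $\ln N$ correct guesses. We need that signals from a bounded alphabet give no advantage that grows with $N$, however they are designed.

In this section $N$ cards are drawn in a uniformly random order $\pi$. In round $t$ the observer receives one of at most $K$ signals. Given $\pi$ and the earlier signals, the signal $o_t$ has distribution $\lambda_t(\cdot\mid\pi(t))$, where the kernel $\lambda_t$ is determined by $o_1,\dots,o_{t-1}$.

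A real polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. We use two known facts.
\begin{itemize}
\item If $g$ is stable and all $c_i\ge0$, then $\sum_ic_i\,\partial g/\partial z_i$ is stable or identically zero \cite{COSW04}.
\item If $\caU$ is a random subset of a finite set and $\E\prod_{i\in\caU}z_i$ is stable, then $\PP(i,i'\in\caU)\le\PP(i\in\caU)\,\PP(i'\in\caU)$ for $i\ne i'$ \cite{B07}.
\end{itemize}

Consider a round $t$ that starts with $r=N-t+1$ cards, and condition on the earlier signals. Let $q_i$ be the probability that card $i$ is still in the deck at the start of the round. Let $q_i-\theta_i$ be the probability that it is still there afterwards, given also $o_t$. Thus $\theta_i$ is a function of $o_t$.

\begin{lemma}\label{lem:mono}
We have $0\le\theta_i\le q_i$, $\sum_i\theta_i=1$ and $\E\theta_i=q_i/r$.
\end{lemma}

\begin{IEEEproof}
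Let $\caU$ be the deck at the start of the round. Exactly one card leaves it, and this card is uniform in $\caU$. This gives all claims except $\theta_i\ge0$.

The probability of $\caU=S$ is proportional to the sum of $\prod_{k<t}\lambda_k(o_k\mid i_k)$ over all orderings $i_1,\dots,i_{t-1}$ of the complement of $S$. Therefore $\E\prod_{i\in\caU}z_i$ is a positive multiple of
\[
\prod_{k<t}\Big(\sum_i\lambda_k(o_k\mid i)\frac{\partial}{\partial z_i}\Big)\ \prod_iz_i ,
\]
which is stable by the first fact.

Now condition on $\pi(t)=i'$. This changes the distribution of $\caU$ in the same way as conditioning on $i'\in\caU$, and $o_t$ then carries no further information about $\caU$. Card $i$ remains with probability $0$ if $i=i'$. Otherwise it remains with probability at most $q_i$, by the second fact. Averaging over $i'$ given $o_t$ shows $\theta_i\ge0$.
\end{IEEEproof}

\begin{lemma}\label{lem:guess}
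Suppose that each signal $o_t$ contains a bit $Y_t$, and that $g_t(i)=\lambda_t(Y_t=1\mid i)$ always satisfies $\sum_ig_t(i)\le G$. Then, with $\beta=\ln(41/40)$,
\[
\E\,e^{\beta(Y_1+\dots+Y_N)}\le e^{10K+G}.
\]
\end{lemma}

\begin{IEEEproof}
We use a potential that measures how far the $q_i$ exceed a slowly falling threshold. For $0<\ell\le1$ let
\[
\chi_\ell(y)=\min\Big\{1,\frac{(y-\ell^2)_+}{\ell}\Big\},\quad
\psi_\ell(q)=\int_0^q\chi_\ell(y)\,dy .
\]
The function $\psi_\ell$ is convex and $\psi_\ell(0)=0$. Put $\ell_{N+1}=1$ and $\ell_r=\ell_{r+1}e^{-1/(16r)}$. Since $\ell_{r+1}-\ell_r\ge\ell_r/(16r)$,
\begin{equation}\label{eq:ell}
\sum_{r=1}^N\ell_r/r\le16 .
\end{equation}
With $r$ cards left, the potential is $\Psi_r=\sum_i\psi_{\ell_{r+1}}(q_i)$. It satisfies $\Psi_N=\Psi_0=0$.

Consider the round $t$ that starts with $r$ cards, conditioned on the earlier signals. Write $\ell=\ell_r$ and
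\[
Z=\sum_iq_i\chi_\ell(q_i),\quad
X=\sum_i\big(\psi_\ell(q_i)-\psi_\ell(q_i-\theta_i)\big).
\]
By Lemma~\ref{lem:mono}, $0\le X\le1$.

First we bound the effect of lowering the threshold. For $\alpha=1/(8r)$ we have $\chi_{\ell_{r+1}}(e^\alpha y)\ge\chi_\ell(y)$, and so
\[
\psi_{\ell_{r+1}}(q)\ge\psi_\ell(e^{-\alpha}q)\ge\psi_\ell(q)-\alpha q\chi_\ell(q).
\]
Summing over the cards gives
\begin{equation}\label{eq:pot}
\Psi_{r-1}-\Psi_r\le Z/(8r)-X .
\end{equation}

Next we bound $\E X$. If $q_i\ge2\ell^2$, convexity shows that the $i$-th term of $X$ is at least $\theta_i\psi_\ell(q_i)/q_i$. Since $\chi_\ell$ is concave on $[\ell^2,\infty)$,
\[
\psi_\ell(q_i)\ge\tfrac12(q_i-\ell^2)\chi_\ell(q_i)\ge\tfrac14q_i\chi_\ell(q_i).
\]
So this term has expectation at least $q_i\chi_\ell(q_i)/(4r)$.

If $q_i<2\ell^2$, the term is at least $\theta_i\chi_\ell(q_i)-\theta_i^2/(2\ell)$, because $\chi_\ell$ is $1/\ell$-Lipschitz. For such $i$ and each signal $o$ we have $\PP(o)\theta_i(o)\le\E\theta_i\le2\ell^2/r$. Hence
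\[
\sum_{i:\,q_i<2\ell^2}\E\theta_i^2\le\frac{2\ell^2}{r}\sum_o\sum_i\theta_i(o)\le\frac{2\ell^2K}{r}.
\]
The two cases together give
\begin{equation}\label{eq:drift}
\E X\ge Z/(4r)-K\ell/r .
\end{equation}

Finally, $\chi_\ell(q)=1$ for $q\ge2\ell$, so
\begin{equation}\label{eq:hit}
\E Y_t=\frac1r\sum_ig_t(i)q_i\le\frac{2\ell G+Z}{r}.
\end{equation}
As $0\le X\le1$, we have $e^{\beta Y_t-X}\le1-\frac35X+\frac1{40}Y_t$. Combine this with (\ref{eq:pot})--(\ref{eq:hit}) and $1+x\le e^x$. The terms with $Z$ cancel, because $\frac18-\frac3{20}+\frac1{40}=0$, and we obtain
\[
\E\,e^{\beta Y_t+\Psi_{r-1}-\Psi_r}\le\exp\Big(\frac{\ell_r}{r}\Big(\frac{3K}5+\frac G{20}\Big)\Big).
\]
Iterating over all rounds and using (\ref{eq:ell}) proves the lemma.
\end{IEEEproof}

\section{Composition}\label{sec:comp}

We first show how the noncritical cards can imitate a change of the critical card under one labeling. We then combine these imitations along an adaptive strategy. In Lemmas~\ref{lem:shift}, \ref{lem:det} and~\ref{lem:deck} the set $\Pi$ is fixed, $V=V_\Pi$ and $U=V/d^2$.

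\subsection{A Single Query}

\begin{lemma}\label{lem:shift}
Let $V>0$, $f\in\caF$ and $p_i=p_{f,i}$. There are numbers
\[
0\le\sigma(p,i,a)\le\xi(i,a)\le1/U,
\]
defined for $i\in J$, $a\in A_f$ and distributions $p$ on $A_f$, such that for all $p,p'$ and all $i$, respectively all $a$,
\begin{align}
\sum_ap_i(a)\big(\sigma(p,i,a)-\sigma(p',i,a)\big)&=0,\label{eq:a}\\
\sum_ip_i(a)\big(\sigma(p,i,a)-\sigma(p',i,a)\big)&=(p-p')(a),\label{eq:b}\\
\sum_i\sum_ap_i(a)\,\xi(i,a)&\le2d.\label{eq:c}
\end{align}
\end{lemma}

\begin{IEEEproof}
For labels $a\ne b$ put $V_{ab}=\sum_ip_i(a)p_i(b)$. By the definition of $V$, every cut of $A_f$ has weight at least $V$. So it contains a pair with $V_{ab}\ge U$, and there is a spanning tree of such pairs. Write $a\sim b$ for its edges. Let $E_{ab}$ be the component of $a$ after the edge $ab$ is deleted. Define
\[
\xi(i,a)=\sum_{b\sim a}\frac{p_i(b)}{V_{ab}},\quad
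\sigma(p,i,a)=\sum_{b\sim a}\frac{p_i(b)}{V_{ab}}\,p(E_{ab}).
\]
Then $0\le\sigma\le\xi\le1/U$, and the sum in (\ref{eq:c}) is twice the number of edges.

Let $\phi=p-p'$, so that $\phi(E_{ab})=-\phi(E_{ba})$. In (\ref{eq:a}) the two orientations of each edge cancel. The left side of (\ref{eq:b}) equals $-\sum_{b\sim a}\phi(E_{ba})$. This is $\phi(a)$, since these sets $E_{ba}$ partition $A_f\setminus\{a\}$.
\end{IEEEproof}

Conversely, a count cannot be more private than its variance allows. The proof is a standard exponential tilting.

\begin{lemma}\label{lem:lower}
Let $X$ be a finite sum of independent Bernoulli variables with variance $y$. There is an absolute constant $c_0>0$ such that for $0\le\ee\le1$
\[
\Delta_{X+1,X}(\ee)\ge\frac{c_0}{\sqrt{1+y}}\;e^{-33y\ee^2}.
\]
\end{lemma}

\begin{IEEEproof}
Let $M=\E e^{\ee X}$ and $\tilde p_k=\PP(X=k)e^{\ee k}/M$. Then
\[
\Delta_{X+1,X}(\ee)=\sum_kMe^{-\ee k}(\tilde p_k-\tilde p_{k+1})_+ .
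\]
Tilting with a parameter in $[0,1]$ multiplies the variance of a Bernoulli variable by at most $e$. The derivative of the tilted mean is the tilted variance. So $\tilde p$ has variance at most $ey$ and mean $\tilde\mu\le\E X+e\ee y$.

Let $\nu=\lceil\sqrt{e(1+y)}\rceil\le3\sqrt{1+y}$. By Chebyshev's inequality, some $k_0$ with $|k_0-\tilde\mu|<2\nu$ has $\tilde p_{k_0}\ge3/(16\nu)$. Some $k_1$ among the next $8\nu$ integers has $\tilde p_{k_1}\le1/(8\nu)$. As $M\ge e^{\ee\E X}$, the terms with $k_0\le k<k_1$ contribute at least
\[
\frac1{16\nu}\exp(-e\ee^2y-10\nu\ee).
\]
Now use $\nu\ee\le3(1+\ee^2y)$.
\end{IEEEproof}

\subsection{Adaptive Composition}

Let $V>0$, and fix a strategy and states $v,w$. Let $\sigma_t,\xi_t$ be the functions of Lemma~\ref{lem:shift} for $f_t$.

By (\ref{eq:b}), a change of card $0$ in round $t$ can be imitated by slightly reweighting the other cards in that round. But when card $i$ takes the place of card $0$, the other rounds see card $0$ in place of card $i$. This second change has to be imitated too, and so on. A determinant collects all these corrections.

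For $i\in J$ and $\rho\in J\cup\{v,w\}$ define the following functions of $(\pi,a)$:
\[
\sigma_{\rho i}=\sigma_{t_i}(p_{t_i,\rho},i,a_{t_i}),\qquad
\xi^{(i)}=\xi_{t_i}(i,a_{t_i}).
\]
Put $\xi^{(0)}=0$ and $\Lambda=\sum_i\xi^{(i)}$. For $u\in\{v,w\}$ let $B^u$ be the matrix $(\sigma_{ii'}-\sigma_{ui'})_{i,i'\in J}$, with principal submatrices $B^u_S$. The entries of column $i$ are at most $\xi^{(i)}$ in absolute value. With $R=\lceil U\rceil$ let
\[
D^u=\sum_{S\subseteq J,\ |S|\le R}(-1)^{|S|}\det B^u_S .
\]
This is the expansion of $\det(\mathrm{Id}-B^u)$ up to order $R$, the empty determinant being $1$. Let $\circ$ denote the state that is uniform on every $A_f$.

\begin{lemma}\label{lem:det}
For every set $\caS$ of transcripts,
\[
\big|\E_v[\one_\caS D^w]-\E_w[\one_\caS D^v]\big|
\le d\,\frac{(R+1)^{\frac{R+1}2}}{R!}\,\E_\circ\Lambda^R .
\]
\end{lemma}

\begin{IEEEproof}
Fix a transcript $a$. This fixes $f_1,\dots,f_N$. For $\rho\in J\cup\{v,w\}$ and $i\in J$ define linear forms in commuting variables $z_1,\dots,z_N$:
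\begin{align*}
x_\rho&=\sum_tp_{t,\rho}(a_t)\,z_t,\\
y_{\rho i}&=\sum_tp_{t,i}(a_t)\,\sigma_t(p_{t,\rho},i,a_t)\,z_t .
\end{align*}
Regard $x=(x_\rho)_\rho$ and $y_i=(y_{\rho i})_\rho$ as columns. By (\ref{eq:b}), all entries of the column $x-\sum_iy_i$ are equal.

For $S\subseteq J$ and a column $\zeta$, let $\Gamma_S(\zeta)$ be the determinant with rows $w,v,(i)_{i\in S}$ and columns $\one,\zeta,(y_i)_{i\in S}$. Here $\one$ is the all-ones column. By linearity in the second column,
\begin{equation}\label{eq:lin}
\Gamma_S(x)=\sum_{i\in J\setminus S}\Gamma_S(y_i).
\end{equation}
Let $\alpha^u_S=\det(y_{ii'}-y_{ui'})_{i,i'\in S}$. Expansion along the second column gives
\begin{equation}\label{eq:laplace}
\Gamma_S(x)=x_v\alpha^w_S-x_w\alpha^v_S-\sum_{i\in S}x_i\,\Gamma_{S\setminus\{i\}}(y_i).
\end{equation}
The minors of $x_v$ and $x_w$ are evaluated by subtracting their first row from the others. For the cofactor of $x_i$, exchange the columns $x$ and $y_i$. This changes the sign and moves $x_i$ to the diagonal.

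Let $x^{J\setminus S}=\prod_{i\in J\setminus S}x_i$, $\Phi_r=\sum_{|S|=r}\Gamma_S(x)\,x^{J\setminus S}$ and $\Phi_{-1}=0$. Multiply (\ref{eq:laplace}) by $x^{J\setminus S}$ and sum over $|S|=r$. By (\ref{eq:lin}) the last term sums to $-\Phi_{r-1}$. Thus
\[
\Phi_r+\Phi_{r-1}=\sum_{|S|=r}(x_v\alpha^w_S-x_w\alpha^v_S)\,x^{J\setminus S},
\]
and the alternating sum over $r\le R$ telescopes:
\begin{equation}\label{eq:tele}
\sum_{|S|\le R}(-1)^{|S|}(x_v\alpha^w_S-x_w\alpha^v_S)\,x^{J\setminus S}=(-1)^R\Phi_R .
\end{equation}

Let $\langle\cdot\rangle$ be the coefficient of $z_1\cdots z_N$ divided by $N!$. For a product of $N$ linear forms indexed by the cards, it is the average over $\pi$ of the product of their coefficients at $z_{t_0},\dots,z_{t_{N-1}}$. Each term of the Leibniz expansion of $\alpha^w_S$ has one linear form from each column $i\in S$, which we index by card $i$. We index $x_v$ by card $0$, and $x_i$ by card $i$ for $i\in J\setminus S$. Comparison with (\ref{eq:law}) gives
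\[
\big\langle x_v\,\alpha^w_S\,x^{J\setminus S}\big\rangle=\sum_\pi\PP_v(\pi,a)\det B^w_S ,
\]
and likewise with $v$ and $w$ exchanged. By (\ref{eq:tele}), the difference in the lemma is at most $\sum_a|\langle\Phi_R\rangle|$.

In the same way, $\langle\Gamma_S(x)\,x^{J\setminus S}\rangle$ is the sum over $\pi$ of
\[
\frac1{N!}\prod_{i\in J}p_{t_i,i}(a_{t_i})\cdot
\det\big(1,\ p_{t_0,\rho}(a_{t_0}),\ (\sigma_{\rho i})_{i\in S}\big)_\rho ,
\]
where $\rho$ runs through $w,v$ and $S$. The factor in front is at most $d\,\PP_\circ(\pi,a)$. For $|S|=R$, subtracting row $w$ from the others leaves a determinant of order $R+1$. Its columns are bounded entrywise by $1$ and by $\xi^{(i)}$, $i\in S$. By Hadamard's inequality its absolute value is at most $(R+1)^{(R+1)/2}\prod_{i\in S}\xi^{(i)}$. The lemma follows from $\sum_{|S|=R}\prod_{i\in S}\xi^{(i)}\le\Lambda^R/R!$.
\end{IEEEproof}

It remains to show that the weights $D^v$ and $D^w$ are close to $1$.

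\begin{lemma}\label{lem:deck}
For $V\ge0$ and $0\le\ee\le1$,
\[
\delta_\Pi(\ee)\le\frac{C}{\sqrt{1+V}}\;e^{-cV\ee^2}.
\]
\end{lemma}

\begin{IEEEproof}
For $U<1$ this holds with a large $C$, so let $U\ge1$. Steps 1 and 2 are valid under every state of card $0$.

\emph{Step 1: moments of $\Lambda$.}
In round $t$ toss an auxiliary bit $Y_t$ with mean $U\xi^{(\pi(t))}\le1$, and take $(a_t,Y_t)$ as the signal. Lemma~\ref{lem:guess} applies with $K=2d$ and, by (\ref{eq:c}), with $G=2dU$. Given $(\pi,a)$, the mean of $\sum_tY_t$ is $U\Lambda$. Jensen's inequality therefore gives $\E e^{\beta U\Lambda}\le e^{22dU}$, and then $\E e^{\omega\Lambda}\le e^U$ for $\omega=\beta U/(22d)$.

Use $x^k\le(k/(e\omega))^ke^{\omega x}$ with $k=2R\in[2U,4U]$. For the constant $L=88ed/\beta$ we get
\begin{equation}\label{eq:mom}
\|\Lambda\|_{2R}\le L/e,\qquad\PP(\Lambda>L)\le e^{-2U}.
\end{equation}

\emph{Step 2: concentration of $D\in\{D^v,D^w\}$.}
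The series
\[
H(y)=\sum_{r\ge0}(r+1)^{(r+1)/2}\,y^r/r!
\]
converges for all $y$. Put $h=H(L)$ and $\kappa=h^2(L+1)$. Both depend only on $d$.

Let $\caG_t$ be the $\sigma$-algebra generated by the whole order $\pi$ and by $a_1,\dots,a_t$. Let $D_t$ be the part of the sum $D$ with $S\subseteq\{\pi(1),\dots,\pi(t)\}$, and let $\Lambda_t=\sum_{k\le t}\xi^{(\pi(k))}$. Then $D_0=1$ and $D_N=D$.

If $\pi(t)=0$ then $D_t=D_{t-1}$. Otherwise every determinant in $D_t-D_{t-1}$ is linear in column $\pi(t)$, and its other columns are $\caG_{t-1}$-measurable. By (\ref{eq:a}), column $\pi(t)$ has mean zero given $\caG_{t-1}$. So $(D_t)$ is a martingale. Hadamard's inequality gives
\begin{equation}\label{eq:had}
|\det B^u_S|\le|S|^{|S|/2}\prod_{i\in S}\xi^{(i)},
\end{equation}
and hence $|D_t-D_{t-1}|\le\xi^{(\pi(t))}H(\Lambda_{t-1})$.

Stop the martingale at the first $t$ with $\Lambda_t>L$, if there is one, and call its final value $\tilde D$. Its increments are at most $h/U$ in absolute value, and their squares sum to at most $\kappa/U$. Since $e^{y-y^2}\le1+y$ for $|y|\le\frac12$, it follows that
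\[
\E\,e^{x(\tilde D-1)}\le e^{x^2\kappa/U}\qquad\text{for }|x|\le U/(2h).
\]
For $0\le\tau\le\frac12$ choose $x=(\tau U+\frac12\sqrt U)/(2\kappa)$, which lies in this range. Using $y_+\le e^{xy}/x$ we obtain
\[
\E\big(|\tilde D-1|-\tau\big)_+\le\frac2x\,e^{-x\tau+x^2\kappa/U}
\le\frac{9\kappa}{\sqrt U}\,e^{-\tau^2U/(4\kappa)} .
\]
We have $D=\tilde D$ unless $\Lambda>L$. By (\ref{eq:mom}) and (\ref{eq:had}),
\[
\|D-1\|_2\le\sum_{r=1}^Rr^{r/2}L^r/r!\le h .
\]
The Cauchy--Schwarz inequality and (\ref{eq:mom}) now give
\begin{equation}\label{eq:conc}
\E\big(|D-1|-\tau\big)_+\le\gamma:=\frac{9\kappa}{\sqrt U}\,e^{-\frac{\tau^2U}{4\kappa}}+he^{-U}.
\end{equation}

\emph{Step 3: the privacy curve.}
By (\ref{eq:mom}), the error in Lemma~\ref{lem:det} is at most $dhe^{-U}$. Together with (\ref{eq:conc}), this gives for every set $\caS$ of transcripts
\begin{align*}
(1-\tau)P_v(\caS)&\le\E_v[\one_\caS D^w]+\gamma\\
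&\le\E_w[\one_\caS D^v]+\gamma+dhe^{-U}\\
&\le(1+\tau)P_w(\caS)+2\gamma+dhe^{-U}.
\end{align*}
Take $\tau=\tanh(\ee/2)\in[\ee/3,1/2]$, for which $(1+\tau)/(1-\tau)=e^\ee$. Then $\Delta_{P_v,P_w}(\ee)\le4\gamma+2dhe^{-U}$. The claim follows from $e^{-U}\le U^{-1/2}e^{-U/2}$ and $U=V/d^2\ge1$.
\end{IEEEproof}

Lemmas~\ref{lem:reduce} and~\ref{lem:deck} together prove the main result.

\begin{theorem}[Composition]\label{thm:main}
For every $d$ there are constants $C,c>0$ with the following property. Let the entries be independent with arbitrary distributions, and let $\caF$ be a class of labelings with at most $d$ labels. Then for every $\ee\ge0$, each adaptive composition of $\caF$-queries on a random partition achieves $(\ee,\delta)$-SP for $j$ with
\[
\delta=C\;\E_\Pi\bigg[\frac{\eta_\Pi}{\sqrt{1+V_\Pi}}\;
e^{-cV_\Pi\min\{1,\,\ee/\eta_\Pi\}^2}\bigg].
\]
\end{theorem}

Now let $s=1$ and let $\caF$ consist of deterministic surjective maps $f:W\to A_f$. Then $\Pi$ is not random, $\eta_\Pi=1$, and
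\[
V=\inf_{f\in\caF}\ \min_{\emptyset\ne E\subsetneq A_f}
\operatorname{Var}\big(\#\{i\ne j: f(I_i)\in E\}\big).
\]
Let $\done(\ee)$ be the least $\delta$ such that, for each $f\in\caF$, the exact histogram of $f(I_1),\dots,f(I_n)$ achieves $(\ee,\delta)$-SP for $j$. Let $\dall(\ee)$ be the least $\delta$ such that every adaptive composition of $\caF$-queries does.

\begin{theorem}[The Price of a Single Query]\label{thm:single}
For every product distribution, every such class $\caF$ and $0\le\ee\le1$,
\[
\frac{c_0\,e^{-33V\ee^2}}{\sqrt{1+V}}\le\done(\ee)\le\dall(\ee)\le\frac{C\,e^{-cV\ee^2}}{\sqrt{1+V}} .
\]
In particular, $\dall(\ee)\le C'\done(\ee/C')$ for a constant $C'$ that depends only on $d$.
\end{theorem}

\begin{IEEEproof}
Given $f$ and $E$, choose $v,w$ with $f(v)\in E$ and $f(w)\notin E$. The histogram determines the number of labels in $E$. This number is $X+1$ for $I_j=v$ and $X$ for $I_j=w$, where $X$ counts the other entries. Lemma~\ref{lem:lower} gives the first inequality as the variance of $X$ approaches $V$.

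For the second, ask for the same histogram on all blocks of any partition of the whole database and add the answers. The third is Theorem~\ref{thm:main}. For the last claim take $C'=\max\{1,C/c_0,\sqrt{33/c}\}$.
\end{IEEEproof}

\section{Applications}\label{sec:app}

The mechanism is that of \cite{BR26}, so the accuracy of the answers is the same. Only the privacy guarantees have to be compared.

\begin{example}[The factor $\sqrt m$]
Take any product distribution and $m$ nonadaptive, nonconstant property queries on equal blocks. Suppose that each count has variance $V$ on the $n-1$ noncritical entries. Given the partition, the count of the noncritical entries in the block of $j$ has a variance whose mean is at most $V/m$. The bound of Lemma~\ref{lem:lower} is convex and decreasing in $y$. Hence for $\ee\le1$
\[
\dBR(\ee)\ge\frac{c_0}{\sqrt{1+V/m}}\;e^{-33\ee^2V/m}.
\]
For large $V$ and $\delta=1/V$, the bound (\ref{eq:BR}) thus requires $\ee=\Omega(\min\{1,\sqrt{m\ln V/V}\})$. Theorem~\ref{thm:single} gives $\ee=O(\sqrt{\ln V/V})$ for every $m\le n$.
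\end{example}

\begin{example}[Extensive background knowledge]
Let every entry have many binary attributes. The adversary knows the $k$-th attribute of all noncritical entries outside a set $J_k$ of size $4V$. On $J_k$ it is a fair coin. The sets $J_k$ and the known values are arbitrary, and $n$ may be arbitrarily large compared with $V$.

Suppose the $k$-th of $m$ equal blocks is used to count the $k$-th attribute. Given that it contains $j$, it misses $J_k$ with probability at least $1-4V/m$, and then its privacy curve equals $1$. So $\dBR(\ee)\ge1-4V/m$ for every $\ee$. If the sets $J_k$ have no common element, no entry has a positive clone probability for all queries either. Theorem~\ref{thm:single} gives $\delta\le CV^{-1/2}e^{-cV\ee^2}$ for $\ee\le1$, even when the attributes are chosen adaptively.
\end{example}

\begin{example}[Arbitrary tests]
Let $s=n/m$ and let each query be a yes/no decision about its block, such as the outcome of a significance test. Suppose that for every $\Pi$ and every admissible test, a fixed fraction of the noncritical blocks accept with probability in $[\frac14,\frac34]$. These blocks may depend on the test, and the outcomes on the others may be certain. Then $V_\Pi=\Omega(m)$. If $I_j$ changes acceptance probabilities by at most $\eta$, then (\ref{eq:BR}) guarantees $\delta=\eta$ at $\ee=0$. Theorem~\ref{thm:main} guarantees $\delta=O(\eta/\sqrt m)$, with Gaussian decay in $\ee\sqrt m/\eta$ for $\ee\le\eta$.
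\end{example}

In the setting of the tables of \cite{BR26}, an elementary calculation shows that no constant is lost at all.

\begin{example}[Probability $1/2$]
Let every property have probability $1/2$ for every entry. By (\ref{eq:law}), $\Delta_{P_v,P_w}(\ee)=\frac2n\E(\sum_tX_t)_+$, where the transcript is uniformly distributed and
\[
X_t=\one[a_t=f_t(v)]-e^\ee\,\one[a_t=f_t(w)].
\]
Given the past, $X_t$ is uniform on $\{1,-e^\ee\}$ or on $\{0,1-e^\ee\}$. Both pairs have the same mean, and the second lies within the range of the first. By convexity and backward induction the expectation is largest if the first pair always occurs. In that case it is the curve of one count on the whole database. Hence $\dall=\done$. Table~\ref{tab} shows the size of the gap to (\ref{eq:BR}).
\end{example}

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Values of $\delta$ for $n=2^{15}$ and probability $1/2$. The first two rows are from \cite{BR26}. The last is the normal approximation of $\done=\dall$.}
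\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & $\ee=0.005$ & $\ee=0.01$ & $\ee=0.02$\\
\hline
$\dBR$, $m=32$ & .0225 & .0203 & .0163\\
\hline
$\dBR$, $m=512$ & .0973 & .0953 & .0912\\
\hline
$\dall$, any $m$ & .0024 & .0011 & .00016\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

A secret random partition lets the critical entry benefit from the uncertainty in all blocks, even if different entries are uncertain for different queries. For counts and histograms with a bounded number of bins, this determines the worst-case privacy curve of adaptive parallel composition for $\ee\le1$ up to constants, for every product distribution. The number of queries is then limited by the accuracy of small blocks and no longer by privacy.

Two questions remain open. The proof gives $C,1/c\le e^{O(d^2)}$, with values too large for numerical accounting, and we do not know whether $C'$ in Theorem~\ref{thm:single} can be taken to be $1+o(1)$ as $V$ grows. We also do not know whether $C'$ has to depend on $d$.

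\end{document}
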